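\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A short proof of the error bound for parallel simulation with burnout variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heymann bounded the error of a parallel simulation of budgeted campaigns that face $N$ small events in random order. The bound is stated for all small enough values of a deviation parameter $t$. We give a short proof from Hoeffding's inequality and one deterministic lemma, which needs no information on the order in which budgets run out.

Under two-sided smoothness, which the original proof also uses, we obtain a bound for every $t>0$, with larger coefficients on the rounding and slack terms. When mean spending speeds are bounded below, the original inequality follows, with its original constants, for $t$ below a threshold independent of $N$. Some such restriction is necessary: in one example the inequality fails at every small $t$ for which the claimed probability is positive.
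\end{abstract}

\maketitle

\section{Introduction}
This paper simplifies the analysis of the parallel simulation algorithm of Heymann~\cite{heymann}. The algorithm applies to systems with burnout variables, which influence the dynamics until they switch off for good. Like~\cite{heymann}, we use the language of online advertising.

In this setting, $K$ campaigns take part in $N$ auctions that arrive in random order. An auction costs a campaign less than $C/N$, and a campaign leaves when its budget is spent. Each departure changes what the others pay, so the final spends $s_N$ are defined by a sequential replay. The parallel algorithm forecasts the next departure, processes all the auctions up to that time in one batch, and repeats. It returns an estimate $\hat s_N$.

\paragraph{The error bound}
Under a smoothness assumption with parameters $(\gamma,\delta,\epsilon)$, Theorem~5.2 of~\cite{heymann} states that, for $t$ small enough, each campaign $c$ satisfies
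\begin{align}
\label{eq:target}
|s_N^c-\hat s_N^c|\le(1+\gamma)^K\Bigl(\frac CN+t+\gamma\epsilon+\epsilon\Bigr)
\end{align}
with probability at least
\begin{align*}
p(t):=1-\delta-2K\exp\bigl(-2Nt^2/C^2\bigr).
\end{align*}

\paragraph{The threshold on $t$}
Since $p(t)<0$ for $t\le C/(2\sqrt N)$, the statement is trivially true if the threshold on $t$ may shrink with $N$. Its content lies in larger values of $t$, and these are the ones we address.

\paragraph{Contributions}
Our main contribution is a short argument that aligns the two runs one campaign at a time. Suppose that smoothness limits decreases in spend as well as increases. We show that for \emph{every} $t>0$, with probability at least $p(t)$,
\begin{align}
\label{eq:allt}
\max_c|s_N^c-\hat s_N^c|\le(1+\gamma)^{K-1}\Bigl(\frac{2C}N+t+\binom K2\epsilon\Bigr).
\end{align}

From this we deduce~\eqref{eq:target} itself, under the assumptions of~\cite{heymann}, with a threshold independent of $N$ whenever mean spending speeds are bounded below. If smoothness is also two-sided, the threshold does not depend on $\epsilon$ either.

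Two examples explain these qualifications. The first shows that the assumptions of~\cite{heymann} alone permit only trivial thresholds, and that the coefficient of $\epsilon$ in~\eqref{eq:allt} has to grow with $K$. The second shows that~\eqref{eq:allt} fails under one-sided smoothness.

\section{Related work}
\paragraph{The original proof}
The only earlier proof we know is in the appendix of~\cite{heymann}. We keep two of its ideas: Hoeffding's inequality controls the forecast of each batch, and each departure amplifies the error by $1+\gamma$.

That proof pairs the $i$th true departure with the $i$th simulated one. It then splits time into stretches where the runs agree and stretches where they differ by one campaign. This requires the campaigns to leave in the same order in both runs, and the stretches of disagreement to be disjoint. These properties are attributed to $t$ being small, although neither run depends on $t$. Our argument dispenses with the pairing, the splitting and both properties.

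Two other steps of that proof bear on the statement. It applies the one-sided smoothness assumption inside an absolute value. Its final recursion also charges $\gamma\epsilon$ for each use of the assumption, whereas a use costs $\epsilon$. The examples of Section~\ref{sec:examples} are built on these two points.

\paragraph{Budgets and random order}
Small bids and random arrivals are standard in the AdWords literature~\cite{msvv,dh}. Conitzer et al.~\cite{conitzer} study sensitivity to budgets in first-price pacing equilibria, where bidders scale their bids instead of leaving.

\paragraph{Tools}
Changing one coordinate at a time is the classical hybrid argument; see for instance~\cite{gm}. The only result we use without proof is Hoeffding's inequality~\cite{hoeffding}, as stated in~\cite[Proposition~1.2]{bm}. If $X$ is the sum of $\ell\ge1$ draws without replacement from a finite population of numbers in $[0,h]$, then
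\begin{align}
\label{eq:hoeffding}
\mathbb P\bigl(|X-\mathbb EX|\ge u\bigr)\le2\exp\Bigl(-\frac{2u^2}{\ell h^2}\Bigr)\qquad\text{for all }u>0.
\end{align}

\section{Model of systems with burnout variables}
We use the model of~\cite{heymann}, writing activation vectors as sets. Let $\mathcal E$ be a set of $N$ events and $\mathcal C$ a set of $K$ campaigns with budgets $b^c>0$. When the active set is $a\subseteq\mathcal C$, campaign $c$ spends $f^c(e,a)\ge0$ on event $e$, and $f^c(e,a)=0$ if $c\notin a$.

\begin{assumption}[random order]
\label{a:order}
The sequence $(\boldsymbol e_1,\dots,\boldsymbol e_N)$ is a uniformly random ordering of $\mathcal E$.
\end{assumption}

\begin{assumption}[small contributions]
\label{a:small}
For some $C>0$, all the values $f^c(e,a)$ are less than $C/N$.
\end{assumption}

For an interval $I\subseteq[1:N]$, write $f^c(I,a)=\sum_{n\in I}f^c(\boldsymbol e_n,a)$.

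\begin{assumption}[smoothness]
\label{a:smooth}
For some $\gamma,\delta,\epsilon>0$, the following holds with probability at least $1-\delta$. For all intervals $I$, all sets $a$, all $c\in a$ and all $d\ne c$,
\begin{align*}
f^d(I,a-\{c\})-f^d(I,a)\le\gamma f^c(I,a)+\epsilon.
\end{align*}
\end{assumption}

The omitted cases $d=c$ and $c\notin a$ hold automatically. We speak of \emph{two-sided} $(\gamma,\delta,\epsilon)$-smoothness when the inequality is replaced by
\begin{align}
\label{eq:two}
\bigl|f^d(I,a-\{c\})-f^d(I,a)\bigr|\le\gamma f^c(I,a)+\epsilon.
\end{align}
The two notions coincide if a departure never lowers the spend of another campaign.

Finally, the \emph{mean speed} of $c$ under $a$ is $v^c(a)=f^c([1:N],a)\in[0,C]$. It does not depend on the order of the events.

\section{Sequential simulation}
The sequential simulation starts from $s_0=0$ and sets
\begin{align*}
s_n=s_{n-1}+f\bigl(\boldsymbol e_n,\{c:s^c_{n-1}<b^c\}\bigr).
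\end{align*}
We describe a run by its exit times. A \emph{schedule} is a vector $\sigma\in[0:N]^{\mathcal C}$, under which campaign $c$ is active for events $1,\dots,\sigma_c$. Its final spends are
\begin{align*}
S(\sigma)=\sum_{n=1}^Nf\bigl(\boldsymbol e_n,\{c:\sigma_c\ge n\}\bigr).
\end{align*}
Thus $s_N=S(\sigma)$, where $\sigma_c$ is the first $n$ with $s_n^c\ge b^c$, or $N$ if there is none. By Assumption~\ref{a:small},
\begin{align}
\label{eq:seq}
s_N^c\le b^c+\frac CN,\qquad\text{and}\qquad s_N^c\ge b^c\ \text{ if }\sigma_c<N.
\end{align}

Given two schedules, the \emph{lead} of a campaign is its final spend under the schedule that keeps it longer, minus its final spend under the other. If its two exit times are equal, we fix either order of subtraction. The following deterministic lemma, proved in the appendix, is the core of the argument.

\begin{lemma}
\label{lem:align}
Fix an order of the events for which all the inequalities~\eqref{eq:two} hold, two schedules $\sigma,\tau$, and $r\ge0$. If every campaign $c$ with $\sigma_c\ne\tau_c$ has lead at most $r$, then
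\begin{align*}
\max_c|S^c(\sigma)-S^c(\tau)|\le(1+\gamma)^{K-1}\Bigl(r+\binom K2\epsilon\Bigr).
\end{align*}
\end{lemma}

\section{Parallel simulation}
Algorithm~\ref{alg} restates Algorithm~2 of~\cite{heymann}. We call an iteration of its loop a \emph{phase}. By Assumption~\ref{a:order}, the average $F$ equals the conditional expectation used there.

We fix three conventions. Ties are broken by a fixed rule, and a ratio with denominator zero is $+\infty$. An overspent budget counts as zero remaining budget, so that the simulation never moves backward in time, as the analysis in~\cite{heymann} also presumes.

\begin{algorithm}[ht]
\caption{Parallel simulation~\cite{heymann}}
\label{alg}
\begin{algorithmic}[1]
\STATE $n\leftarrow0$, \quad $A\leftarrow\mathcal C$, \quad $\hat s\leftarrow0$
\WHILE{$n<N$ and $A\ne\emptyset$}
\STATE $F\leftarrow f([n+1:N],A)/(N-n)$
\STATE choose $c\in A$ that minimizes $q^c=\max(b^c-\hat s^c,0)/F^c$
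\STATE $\ell\leftarrow\min(\lfloor q^c\rfloor,N-n)$
\STATE $\hat s\leftarrow\hat s+f([n+1:n+\ell],A)$
\STATE $n\leftarrow n+\ell$, \quad $A\leftarrow A-\{c\}$
\ENDWHILE
\STATE \textbf{return} $\hat s_N=\hat s$
\end{algorithmic}
\end{algorithm}

We begin with a concentration bound that covers all phases and campaigns at once.

\begin{lemma}
\label{lem:conc}
Let Assumptions~\ref{a:order} and~\ref{a:small} hold, and let $t>0$. With probability at least $1-2K\exp(-2Nt^2/C^2)$, in every phase, every campaign $d$ spends within $t$ of its forecast $\ell F^d$.
\end{lemma}

\paragraph{Main theoretical result}
Here is the theorem of~\cite{heymann}, with the dependence of its threshold made explicit.

\begin{theorem}
\label{th:main}
Under Assumptions~\ref{a:order}--\ref{a:smooth}, there is $t_0>0$ such that for $0<t\le t_0$, with probability at least $p(t)$, inequality~\eqref{eq:target} holds for all $c\in\mathcal C$. Moreover:
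\begin{enumerate}
\item[(a)] If $v^c(a)\ge\mu>0$ whenever $c\in a$, then $t_0$ can be chosen to depend only on $K,C,\gamma,\delta,\epsilon,\mu$. In particular, it is independent of $N$ and of the budgets.
\item[(b)] If in addition smoothness is two-sided, then $t_0$ can be chosen to depend only on $K,C,\gamma,\delta,\mu$.
\end{enumerate}
\end{theorem}

As explained in the introduction, the first sentence alone is trivial. We derive (a) and (b) from the next result, which needs neither a threshold nor a bound on the speeds.

\begin{theorem}
\label{th:allt}
Let Assumptions~\ref{a:order} and~\ref{a:small} hold, together with two-sided $(\gamma,\delta,\epsilon)$-smoothness for some $\gamma,\delta,\epsilon\ge0$. Then for every $t>0$, inequality~\eqref{eq:allt} holds with probability at least $p(t)$.
\end{theorem}

\paragraph{Proof sketch}
A campaign that leaves earlier in one run has nearly spent its budget in that run, so it cannot spend much more in the other. This is the hypothesis of Lemma~\ref{lem:align}. To prove the lemma, we take the first campaign on which the runs disagree and make it leave at the earlier time in both. The spend removed is exactly its lead, so the other leads move by at most $\gamma$ times that amount, plus slack. We then repeat. For Theorem~\ref{th:main}, positive speeds let us reduce the slack to $O((\log N)/N)$, which is negligible next to $t$.

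Since $(1+D/K)^K\le e^D$, we also recover Corollary~5.3 of~\cite{heymann}.

\begin{corollary}
If $\gamma\le D/K$, Theorems~\ref{th:main} and~\ref{th:allt} remain true with $e^D$ in place of the factors $(1+\gamma)^K$ and $(1+\gamma)^{K-1}$.
\end{corollary}

\paragraph{Insights from Theorem~\ref{th:allt}}
The two runs may disagree on the exit times, and even on their order. What matters is that both nearly respect the budgets.

Inequality~\eqref{eq:allt} has one factor $1+\gamma$ fewer than~\eqref{eq:target}. Under two-sided smoothness it therefore gives~\eqref{eq:target} whenever $\gamma t\ge C/N+\binom K2\epsilon$, with no condition on the speeds.

Consider also a single-slot first-price auction with fixed bids and a fixed tie-breaking order. Removing a loser changes nothing, and removing the winner passes the item to a bid that is no higher. So~\eqref{eq:two} always holds with $\gamma=1$ and $\epsilon=0$. In this case~\eqref{eq:allt} implies~\eqref{eq:target}, with $\gamma=1$, for every $t>0$.

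\section{Synthetic examples}
\label{sec:examples}
In both examples $C=1$ and one event is marked. A \emph{small} campaign, when active, spends $1/(2N)$ on the marked event and nothing on the others. One further campaign $o$ has budget $1$, which it never reaches.

\subsection{The slack accumulates}
Take two groups $P,Q$ of $m$ small campaigns each, so that $K=2m+1$. The budgets are $1/(4N^2)$ in $P$ and $1/(2N)$ in $Q$. For every event $e$ and every $a$ containing $o$, let
\begin{align*}
f^o(e,a)=\frac1{4N}\Bigl(1+\frac{\bigl|\,|a\cap P|-|a\cap Q|\,\bigr|}m\Bigr).
\end{align*}
Then~\eqref{eq:two} holds for every order, with $\epsilon=1/(4m)$ and any $\gamma\ge0$.

In the sequential run, all small campaigns leave together after the marked event, so $s_N^o=1/4$. In Algorithm~\ref{alg}, the ratios at $n=0$ are $1/2$ in $P$, $N$ in $Q$, and at least $2N$ for $o$. Hence $m$ empty phases remove $P$, and the next phase has length $N$. This gives $\hat s_N^o=1/2$. For every order,
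\begin{align*}
|s_N^o-\hat s_N^o|=\frac14=\frac{K-1}2\,\epsilon.
\end{align*}

Take $m=25$, $\gamma=1/K$, $0<\delta<1$ and $N\ge100$. For $t\le1/20$, the right side of~\eqref{eq:target} is at most $e\,(0.01+0.05+0.02)<1/4$, so~\eqref{eq:target} fails surely. Yet $p(1/20)>0$ for large $N$. On these instances, the valid thresholds are exactly those with $p(t_0)\le0$. In particular, the speed bound cannot simply be dropped from Theorem~\ref{th:main}(a) or (b).

\subsection{One-sided smoothness}
Take one small campaign with budget $1/(2N)$. Let $o$ spend $1/(2N)$ per event while the small campaign is active, and $1/(4N)$ otherwise. No departure raises any spend, so Assumption~\ref{a:smooth} holds for all $\gamma,\delta,\epsilon>0$.

Algorithm~\ref{alg} runs one phase of length $N$. In the sequential run, the small campaign leaves at the position $U$ of the marked event, which is uniform on $[1:N]$. The error on $o$ is $(N-U)/(4N)$. For even $N$, it is at least $1/8$ with probability $1/2$. Taking $\gamma,\delta,\epsilon,t$ small and $N$ large shows that Theorem~\ref{th:allt} fails under one-sided smoothness.

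\section{Discussion}
Lemma~\ref{lem:align} does not depend on how the schedules are produced. Under two-sided smoothness it therefore applies to any estimate of the exit times, including those of \textsc{sort2aggregate}~\cite{heymann}. Suppose one aggregation pass finds that no campaign exceeds its budget by more than $u$, and that no campaign stopped before $N$ falls short by more than $u$. By~\eqref{eq:seq}, the lemma then bounds the error with $r=u+C/N$.

We have not determined the best coefficient of $\epsilon$ in~\eqref{eq:allt}. Our results place its growth between linear and quadratic in $K$.

\appendix
\section*{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Put $x=2Nt^2/C^2$. Condition on the events processed before a given phase. This fixes $A$, $F$ and $\ell$, and the phase draws $\ell$ of the remaining events without replacement. An empty phase makes no error. If $\ell\ge1$, then by~\eqref{eq:hoeffding}, the conditional probability that some campaign misses its forecast by more than $t$ is at most $2Ke^{-xN/\ell}$.

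If $K=1$, there is one phase and we are done. If $K\ge2$, we may assume $x\ge1$, since otherwise $2Ke^{-x}>1$. Then
\begin{align*}
e^{-xN/\ell}\le e^{-x}e^{-(N/\ell-1)}\le\frac\ell N\,e^{-x}.
\end{align*}
The phase lengths add up to at most $N$. Summing over the phases and taking expectations bounds the failure probability by $2Ke^{-x}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
Number the campaigns so that $m_j=\min(\sigma_j,\tau_j)$ is nondecreasing in $j$. For $j=1,\dots,K$ in turn, \emph{step $j$} sets both exit times of campaign $j$ to $m_j$. Define
\begin{align*}
r_1=r,\qquad r_{j+1}=(1+\gamma)r_j+(K-j)\epsilon.
\end{align*}
We show by induction that the initial lead of $j$ lies in $[-r_j,r_j]$, and that step $j$ moves the lead of each campaign $d>j$ by at most $r_{j+1}-r_j$. This suffices, because $r_j\le r_K\le(1+\gamma)^{K-1}\bigl(r+\binom K2\epsilon\bigr)$.

Just before step $j$, the two schedules have the same active sets on events $1,\dots,m_j$. So the current lead $w$ of $j$ is exactly what it spends, under the schedule that keeps it longer, on the window
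\begin{align*}
W=[m_j+1:\max(\sigma_j,\tau_j)].
\end{align*}
In particular $w\ge0$. By induction, its initial lead $w_0$ satisfies $|w-w_0|\le r_j-r$. Either $W$ is empty and $w=0$, or $w_0\le r$ by hypothesis. In both cases $w\le r_j$ and $|w_0|\le r_j$.

Step $j$ removes $j$ from the active sets of one schedule on $W$. Fix $d>j$; only the part of $W$ on which $d$ is active in that schedule affects its spend. The campaigns before $j$ have already left. The exits of the $K-j-1$ campaigns after $j$ other than $d$ cut this part into at most $K-j$ intervals, each with a constant active set. Adding~\eqref{eq:two} over these intervals shows that the lead of $d$ moves by at most $\gamma w+(K-j)\epsilon\le r_{j+1}-r_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:allt}]
With probability at least $p(t)$, both~\eqref{eq:two} and the conclusion of Lemma~\ref{lem:conc} hold. Assume that they do. We have $\hat s_N=S(\tau)$, where $\tau_c$ is the value of $n$ when Algorithm~\ref{alg} removes $c$, or $N$ if it never does. We claim that
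\begin{align}
\label{eq:par}
\hat s_N^c\le b^c+t,\qquad\text{and}\qquad\hat s_N^c\ge b^c-\frac CN-t\ \text{ if }\tau_c<N.
\end{align}
Below, $\hat s$ denotes the spend at the start of the phase considered.

If $c$ spends anything, take the last phase in which it does. There $F^c>0$ and $1\le\ell\le q^c$, so $\hat s^c+\ell F^c\le b^c$. If $\tau_c<N$, take the phase that removes $c$. There $\ell=\lfloor q^c\rfloor$, so $\hat s^c+\ell F^c\ge b^c-F^c\ge b^c-C/N$. Both forecasts are accurate to within $t$, which proves~\eqref{eq:par}.

If $\sigma_c\ne\tau_c$, the smaller of the two is less than $N$. By~\eqref{eq:seq} and~\eqref{eq:par}, the lead of $c$ is then at most $r=2C/N+t$. Lemma~\ref{lem:align} gives~\eqref{eq:allt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $\delta\ge1$ or $t\le C/(2\sqrt N)$, then $p(t)<0$. This proves the first sentence. For (a) and (b), it lets us assume $\delta<1$ and $N>C^2/(4t^2)$. Then $1/N$ and $(\log N)/N$ are $o(t)$ as $t\to0$, uniformly in $N$. All the asymptotic bounds below depend only on $K,C,\gamma,\delta,\mu$.

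Since $\gamma>0$, we can fix $\theta\in(0,\mu)$, depending only on $K,\gamma,\mu$, such that
\begin{align*}
\gamma_\theta:=\frac{\gamma\mu+3\theta}{\mu-\theta}\qquad\text{satisfies}\qquad(1+\gamma_\theta)^{K-1}<(1+\gamma)^K.
\end{align*}
Set $\rho=\frac{C^2}{8\theta N}\log(2K2^KN^2/\delta)$, so that $\rho=o(t)$. For an interval $I$ of length $\lambda N>0$, the inequality
\begin{align*}
|f^c(I,a)-\lambda v^c(a)|\le\lambda\theta+\rho
\end{align*}
fails with probability at most $2e^{-8N\theta\rho/C^2}=\delta/(K2^KN^2)$, by~\eqref{eq:hoeffding} and $(\lambda\theta+\rho)^2\ge4\lambda\theta\rho$. So with probability at least $1-\delta$ it holds for all $I,a,c$.

Let $\gamma'\ge0$ be any constant such that
\begin{align}
\label{eq:gprime}
|v^d(a-\{c\})-v^d(a)|+2\theta\le\gamma'\bigl(v^c(a)-\theta\bigr)\qquad\text{for all }a,\ c\in a,\ d\ne c.
\end{align}
On the event above,
\begin{align*}
|f^d(I,a-\{c\})-f^d(I,a)|\le\gamma'\lambda\bigl(v^c(a)-\theta\bigr)+2\rho\le\gamma'f^c(I,a)+(\gamma'+2)\rho.
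\end{align*}
This is two-sided $(\gamma',\delta,(\gamma'+2)\rho)$-smoothness. By Theorem~\ref{th:allt}, with probability at least $p(t)$,
\begin{align}
\label{eq:last}
\max_c|s_N^c-\hat s_N^c|\le(1+\gamma')^{K-1}\bigl(t+o(t)\bigr).
\end{align}

The choice $\gamma'=(C+2\theta)/(\mu-\theta)$ always satisfies~\eqref{eq:gprime}. The right side of~\eqref{eq:last} is then $O(t)$, hence at most $\epsilon$ for small $t$. This proves (a). It also proves (b) when $\epsilon>\theta$, since it is enough to make the right side at most $\theta$.

Finally, suppose that smoothness is two-sided and $\epsilon\le\theta$. As $\delta<1$, some order satisfies~\eqref{eq:two}, and taking $I=[1:N]$ gives
\begin{align*}
|v^d(a-\{c\})-v^d(a)|\le\gamma v^c(a)+\theta.
\end{align*}
The ratio $(\gamma v+3\theta)/(v-\theta)$ decreases on $v\ge\mu$, so $\gamma'=\gamma_\theta$ satisfies~\eqref{eq:gprime}. By the choice of $\theta$, the right side of~\eqref{eq:last} is then at most $(1+\gamma)^Kt$ for small $t$. This completes the proof of (b).
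\end{proof}

\end{document}
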